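# Finite-Sweep Spectral Certificates and Worst-Case Sweep Counts for Overlapping Block Matrix Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative block matrix inversion (IBMI) approaches the inverse of a symmetric positive definite matrix $A$ by sweeping through $K$ index blocks. Nguyen showed that its asymptotic error factor is $\rho^2$, where $\rho$ is the spectral radius of a return matrix assembled from local solves with $A$. We extend this certificate from the limit to every sweep. For $K\ge3$, the energy-norm error after $s+1$ sweeps is at most $4\Gamma_s$ times the initial error, where $\Gamma_s$ is an explicit function of $K$, $\rho$ and the order $r$ of the return matrix. For each $K$, $r$ and $\rho$, one explicit overlapping instance attains this bound at all sweeps, up to a factor $O(\min\{r,1+\log(1/\Gamma_s)\})$.

For tolerances $e^{-L}$ below an absolute constant, this determines the worst-case number of sweeps up to a factor $1+O(L^{-1}\log L)$ and two sweeps. If $\rho\ge1/2$ or $L\le r$, that number has order $\max\{L,r^{1-2/K}L^{2/K}\}/(1-\rho)$, with absolute constants. For fixed $K$, the same order is needed by nonoverlapping instances with $\rho$ sufficiently close to one.

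**Keywords:** iterative block matrix inversion, return operator, products of projections, numerical range, nonnormal transients, iteration complexity

# 1 Introduction

Iterative block matrix inversion (IBMI) [1] improves an approximate inverse of a symmetric positive definite (SPD) matrix one index block at a time. Nguyen [2] determined its asymptotic convergence factor for every ordered cover and showed that this factor is available before the iteration starts. A computation, however, stops after finitely many sweeps. This raises the next question: how many sweeps does the spectral certificate guarantee to be enough?

Let $A\in\mathbb R^{n\times n}$ be SPD and $H=A^{-1}$. Let $I_1,\dots,I_K$ be nonempty proper subsets covering $\{1,\dots,n\}$, with complements $J_k$. A sweep acts linearly on the symmetric error $E=X-H$, by a map $\mathcal L(E)=QEQ^\top$. The worst error reduction after $s$ sweeps, in the energy norm used in [2], is

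$$\mathcal E_s:=\max_{E=E^\top\neq0}\frac{\|A^{1/2}\mathcal L^s(E)A^{1/2}\|_2}{\|A^{1/2}EA^{1/2}\|_2}.$$

The main result of [2, Theorem 4.2] constructs a return matrix $M_A$ of order $|J_1|$ from principal-block solves and proves

$$\lim_{s\to\infty}\mathcal E_s^{1/s}=\rho(\mathcal L)=\rho(M_A)^2. \tag{1}$$

As noted in [2, Remark 4.3], this gives no upper bound for an individual $\mathcal E_s$. The finite-time estimates in [2, Proposition 3.4] require norms of powers of $M_A$, an eigenvector condition number, or an unspecified constant.

Our central result needs none of these. For $K\ge3$, set

$$\theta(w):=\frac{\int_0^1(1-x^Kw)^{-2/K}\,dx}{\int_0^1(1-x^K)^{-2/K}\,dx},\qquad \psi(w):=w\,\theta(w)^K. \tag{2}$$

Given $0\le\rho<1$ and an integer $r\ge1$, let $a\in[0,1)$ solve $\psi(a)=\rho$, and define

$$b(w):=\frac{a+w}{1+aw},\qquad \Psi:=\psi\circ b,\qquad \Gamma_s:=\inf_{0<t<1}\left(\frac{\Psi(t)^s}{t^{\,r-1}}\right)^2. \tag{3}$$

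With $\rho=\rho(M_A)$ and $r=|J_1|$, we prove

$$\rho^{2(s+1)}\le\mathcal E_{s+1}\le4\,\Gamma_s\qquad\text{for every }s\ge0. \tag{4}$$

Since $\Gamma_s^{1/s}\to\rho^2$, identity (1) is the limiting case of (4). Conversely, for every $K\ge3$, $r$ and $\rho$, we construct one instance of order $Kr$ with these parameters for which

$$\mathcal E_{s+1}\ge\frac{c\,\Gamma_s}{\min\{r,\,1+\log(1/\Gamma_s)\}}\qquad\text{for every }s\ge0, \tag{5}$$

where $c>0$ is an absolute constant.

Together, (4) and (5) determine the worst-case number of sweeps needed for a small tolerance $\varepsilon=e^{-L}$, including its leading constant. If $L$ exceeds an absolute constant, and $\rho\ge1/2$ or $L\le r$, this number is within absolute constant factors of

$$\frac{\max\{L,\ r^{1-2/K}L^{2/K}\}}{1-\rho}. \tag{6}$$

For $\rho\ge1/2$, the first term is the count suggested by (1). The second is the cost of nonnormality. It grows like $r^{1/3}$ for three blocks and like $r^{1/2}$ for four.

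***Contributions and scope.***

The main contribution is the certificate (4), together with its converse (5). We also obtain (i) the worst-case sweep count; (ii) sharpness of (6) without overlap, for fixed $K$ and $\rho$ sufficiently close to one; and (iii) IBMI sweeps of every nilpotency index greater than two, whose existence is left open in [2, Section 8 and Appendix A]. All results concern exact arithmetic and the energy norm.

***Relation to prior work.***

For $K=2$, the theorem of Kayalar and Weinert [3] gives $\mathcal E_s=\rho^{2s-1}$, so only $K\ge3$ is at issue. For more blocks, estimates based on stable decompositions, angles or singular values control the norm of one sweep [4–6]. Iterating such an estimate does not in general recover the rate (1).

Bounds on the powers of a contraction in terms of its order and spectral radius go back to Pták [7]; see also [8, 9]. They apply to a normalized return matrix but do not use $K$. Because they must cover the nilpotent shift, they cannot certify any progress in fewer than $r$ steps. Our example is a function of the Toeplitz contraction that is extremal in Pták's problem.

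The region containing the numerical range of a product of $K$ projections was found in [10]. Its description as a power of a regular polygon, and the planar configurations that trace its boundary, appear in work on Bargmann invariants [11, 12]. We use both. Lemmas 2.4 and 5.1 are instances of classical principles for circularly symmetric domains [13, 14], and we prove them directly. Diagonal scaling of a Schur form and exponential tilting are also standard devices. What is new here is the finite-sweep bound in terms of $(K,r,\rho)$, its realization by IBMI instances, and the matching estimates, uniform in all parameters.

# 2 Energy projections and return geometry

From now on $K\ge3$, $\alpha:=1-2/K$ and $\omega:=e^{2\pi i/K}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb D$ for the open unit disk, and $W(T)=\{x^*Tx:\|x\|=1\}$ for the complex numerical range. The letters $c$ and $C$ denote positive absolute constants whose values may change.

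## 2.1 Finite-sweep errors

We recall the setting of [2]. Let $E_S$ be the coordinate embedding of an index set $S$. Block elimination in $AH=\mathrm{Id}$ gives

$$Z_k:=E_{J_k}-E_{I_k}A_{I_kI_k}^{-1}A_{I_kJ_k}=HE_{J_k}H_{J_kJ_k}^{-1}.$$

The update on $I_k$ is

$$X\mapsto E_{I_k}A_{I_kI_k}^{-1}E_{I_k}^\top+Z_kX_{J_kJ_k}Z_k^\top .$$

It fixes $H$, so it maps the error $E$ to $Q_kEQ_k^\top$, where

$$Q_k=Z_kE_{J_k}^\top=\mathrm{Id}-E_{I_k}A_{I_kI_k}^{-1}E_{I_k}^\top A .$$

The sweep and return matrices are

$$Q=Q_K\cdots Q_1,\qquad M_A=(E_{J_1}^\top Z_K)(E_{J_K}^\top Z_{K-1})\cdots(E_{J_2}^\top Z_1).$$

They have the same nonzero eigenvalues, and $\rho(M_A)<1$ for every cover [2, Corollary 2.3 and Theorem 3.1].

The matrices $U_k:=H^{1/2}E_{J_k}H_{J_kJ_k}^{-1/2}$ have orthonormal columns, and $P_k:=A^{1/2}Q_kA^{-1/2}=U_kU_k^\top$. Put

$$\widehat Q:=P_K\cdots P_1,\qquad \widehat B:=(U_K^\top U_{K-1})\cdots(U_2^\top U_1),\qquad \widehat M:=U_1^\top U_K\widehat B .$$

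Then $\widehat M=H_{J_1J_1}^{-1/2}M_AH_{J_1J_1}^{1/2}$ is similar to $M_A$.

**Lemma 2.1** (Reduction to return powers)**.** *For every $s\ge0$,*

$$\|\widehat M^{s+1}\|^2\le\mathcal E_{s+1}=\|\widehat Q^{s+1}\|^2=\|\widehat B\widehat M^s\|^2\le\|\widehat M^s\|^2. \tag{7}$$

*The maximum defining $\mathcal E_{s+1}$ is attained by the initial approximation $X=0$.*

*Proof* Each sweep acts on $A^{1/2}EA^{1/2}$ by congruence with $\widehat Q$. Hence $\mathcal E_{s+1}\le\|\widehat Q^{s+1}\|^2$, with equality for $E=-H$. Moreover, $\widehat Q^{s+1}=U_K\widehat B\widehat M^sU_1^\top$, and both $\widehat B$ and $U_1^\top U_K$ are contractions. □

## 2.2 The return region and its conformal map

Let $\Pi$ be the open regular polygon with vertices $1,\omega,\dots,\omega^{K-1}$, and let $\Omega:=\{\zeta^K:\zeta\in\Pi\}$. The next inclusion is known [10–12]. We include a short proof.

**Lemma 2.2** (Numerical range of the return matrix)**.** $W(\widehat M)\subseteq\overline\Omega$.

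*Proof* Let $\|x\|=1$, and suppose that $x^*\widehat Mx=\zeta^K\ne0$. Set $y_1=U_1x$ and $y_k=\zeta^{-1}P_ky_{k-1}$ for $2\le k\le K$. Then $y_k^*y_{k-1}=\zeta\|y_k\|^2$ for $k\ge2$, and

$$y_1^*y_K=\zeta^{1-K}x^*\widehat Mx=\zeta\|y_1\|^2.$$

Summing shows that $\zeta$ is a Rayleigh quotient of the cyclic shift on $(\mathbb C^n)^K$. This shift is unitary with eigenvalues $\omega^j$, so $\zeta\in\overline\Pi$. □

The function

$$\beta(\xi):=\xi\,\theta(\xi^K)=\theta(0)\int_0^\xi(1-x^K)^{-2/K}dx$$

is the Schwarz–Christoffel map of $\mathbb D$ onto $\Pi$. It extends to a homeomorphism of the closures, fixes $1$, and commutes with conjugation and with multiplication by $\omega$. Since $\psi(\xi^K)=\beta(\xi)^K$, the function $\psi$ maps $\mathbb D$ conformally onto $\Omega$ and is also a homeomorphism of the closures. In particular, $\Omega$ is a Jordan domain.

By (2), $\theta$ and $\psi$ have nonnegative Taylor coefficients. The function $\theta$ has no zero in $\overline{\mathbb D}$, and its boundary moduli are those of the points of $\partial\Pi$. The maximum principle for $\theta^{\pm1}$ and differentiation of $\beta^K$ give

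$$\tfrac18\le\cos^K(\pi/K)\le|\theta(w)|^K\le1,\qquad \psi'(w)=\theta(0)\,\theta(w)^{K-1}(1-w)^{-2/K}. \tag{8}$$

Integrating the last formula along a segment yields

$$1-\psi(w)\sim\alpha^{-1}\theta(0)(1-w)^\alpha\qquad(w\to1,\ w\in\mathbb D). \tag{9}$$

**Lemma 2.3** (Elementary bounds)**.** *For $0\le t<1$, we have $\Psi(t)\ge\max\{\rho,t/8\}$ and*

$$(1-\rho)\left(\frac{1-t}{1+t}\right)^\alpha\le1-\Psi(t)\le8(1-\rho)(1-t)^\alpha. \tag{10}$$

*Proof* The first claim follows from $b(t)\ge\max\{a,t\}$ and (8). By (8), the quotient $\alpha(1-\psi(y))/(1-y)^\alpha$ is the average over $[y,1]$, with weight $(1-x)^{-2/K}$, of the increasing function $\theta(0)\theta(x)^{K-1}$. It is therefore nondecreasing in $y$ and lies in $[1/8,1]$. Compare its values at $a$ and at $b(t)$, using $1-b(t)=(1-a)(1-t)/(1+at)$. □

**Lemma 2.4** (Schwarz lemma for the return region)**.** *If $f:\mathbb D\to\overline\Omega$ is holomorphic and $|f(0)|\le\rho$, then $|f(t)|\le\Psi(t)$ for $0\le t<1$.*

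*Proof* We may assume that $f$ is not constant. Then $f(\mathbb D)\subseteq\Omega$, so $f=\psi\circ g$ for a holomorphic $g:\mathbb D\to\mathbb D$. Put $R(w):=(1-|w|^2)|\psi'(w)|$. For $w\ne0$, formula (8) gives

$$R(w)\le\theta(0)\,|\psi(w)|^{1-1/K}h(|w|),\qquad h(y):=y^{1/K-1}(1+y)(1-y)^\alpha,$$

with equality when $w>0$. The function $h$ decreases on $(0,1)$, because $1/(1+y)<(1-1/K)/y$ there.

Define $y(t)\in[0,1)$ by $\psi(y(t))=|f(t)|$. Nonnegativity of the coefficients of $\psi$ implies $y(t)\le|g(t)|$. Hence $R(g(t))\le R(y(t))$. The function $y$ is locally Lipschitz, and the Schwarz–Pick inequality gives, for almost every $t$,

$$\psi'(y)\,y'\le|f'(t)|\le\frac{R(g(t))}{1-t^2}\le\frac{(1-y^2)\,\psi'(y)}{1-t^2}.$$

Since $y(0)\le a$, integration yields $\operatorname{artanh}y(t)\le\operatorname{artanh}a+\operatorname{artanh}t$. This says that $y(t)\le b(t)$. □

# 3 A finite-sweep *A*-only return certificate

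Let $\mathcal C(K,r,\rho)$ be the class of SPD matrices of any order, equipped with an ordered cover by $K$ blocks, for which $\rho(M_A)\le\rho$ and the minimal polynomial of $M_A$ has degree at most $r$. The degree condition holds whenever $r\ge|J_1|$ or $r\ge1+\operatorname{rank}M_A$.

We use Berger's power inequality [15] in the following form: if $W(T)$ lies in the disk $|z|\le x$, then $\|T^s\|\le2x^s$ for all $s\ge0$.

**Theorem 3.1** (Finite-sweep return certificate)**.** *Let $K\ge3$, $r\ge1$ and $0\le\rho<1$. Every instance in $\mathcal C(K,r,\rho)$ satisfies*

$$\rho(M_A)^{2(s+1)}\le\mathcal E_{s+1}\le4\,\Gamma_s\qquad(s\ge0). \tag{11}$$

*In particular, for every $u>0$,*

$$\mathcal E_{s+1}\le4\exp\bigl(2(r-1)u-2s(1-\rho)\tanh^{\alpha}(u/2)\bigr). \tag{12}$$

*Proof* The lower bound follows from (7). For the upper bound, fix a vector $x$. Its Krylov space under $\widehat M$ is invariant and has dimension at most $r$. In a suitable orthonormal basis, the restriction of $\widehat M$ to this space is a lower triangular matrix $T$. Its diagonal entries have modulus at most $\rho$, and $W(T)\subseteq\overline\Omega$ by Lemma 2.2.

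Consider the matrix polynomial $T(z)$ with entries $z^{j-k}T_{jk}$ for $j\ge k$. The matrix $T(0)$ is the diagonal part of $T$. For $z\neq0$,

$$T(z)=D_zTD_z^{-1},\qquad D_z=\operatorname{diag}(1,z,z^2,\dots).$$

Fix a unit vector $v$ and put $f(z)=v^*T(z)v$. For $|z|=1$, the matrix $D_z$ is unitary, so $f(z)\in\overline\Omega$. A closed curve in $\overline\Omega$ has winding number zero about every point outside $\overline\Omega$. The argument principle therefore gives $f(\mathbb D)\subseteq\overline\Omega$. Also $|f(0)|\le\rho$.

Lemma 2.4 now shows that $W(T(t))$ lies in the disk of radius $\Psi(t)$. Consequently,

$$\|T^s\|\le\|D_t^{-1}\|\,\|T(t)^s\|\,\|D_t\|\le2\,t^{1-r}\Psi(t)^s .$$

As $x$ was arbitrary, the same bound holds for $\|\widehat M^s\|$, and (7) proves (11). For (12), take $t=e^{-u}$ and apply (10). □

For each fixed $t$, we have $\limsup_s\Gamma_s^{1/s}\le\Psi(t)^2$, and $\Psi(t)\to\rho$ as $t\to0$. Thus Theorem 3.1 with $\rho=\rho(M_A)$ contains (1).

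*Remark* 3.2 (Scope and cost). An upper estimate of $\rho(M_A)$ suffices, and every trial value of $t$ gives a valid bound. Beyond the certificate of [2], only scalar computations are needed. The proof uses only that the $P_k$ are orthogonal projectors, so it also bounds the squared energy error of block Gauss–Seidel and multiplicative Schwarz iterations with exact local solves. Passing to the unweighted spectral norm of the inverse error costs at most a factor $\kappa_2(A)$.

# 4 Extremal covers and finite termination

Let $N$ be the $r\times r$ matrix with ones on the first subdiagonal and zeros elsewhere. If $F$ is bounded and holomorphic in $\mathbb D$, then $F(N)$ is the lower triangular Toeplitz matrix of its first $r$ Taylor coefficients. It is the compression of multiplication by $F$ on $L^2(\partial\mathbb D)$ to the polynomials of degree less than $r$. Hence $\|F(N)\|\le\sup|F|$, and $W(F(N))$ lies in the closed convex hull of $F(\mathbb D)$.

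**Theorem 4.1** (SPD realization)**.** *Let $K\ge3$, $r\ge1$ and $0\le\rho<1$. Split $\{1,\dots,Kr\}$ into consecutive sets $J_1,\dots,J_K$ of size $r$, and put $I_k=J_k^c$. There is a real SPD matrix $A$ of order $Kr$ such that*

$$M_A=\Psi(N),\qquad \tfrac1{64}\|\Psi(N)^s\|^2\le\mathcal E_{s+1}\le\|\Psi(N)^s\|^2\quad(s\ge0). \tag{13}$$

*In particular, $\rho(M_A)=\rho$, and the instance belongs to $\mathcal C(K,r,\rho)$.*

*Proof* For $|w|=1$ with $w\ne1$, write $b(w)=\xi^K$, where $0<\arg\xi<2\pi/K$. The point $\beta(\xi)$ lies on the open side from $1$ to $\omega$, so $\beta(\xi)=1-\mu+\mu\omega$ with $0<\mu<1$. Define a Hermitian $K\times K$ symbol by

$$G_{kl}(w):=\xi^{\,l-k}\bigl(1-\mu+\mu\,\omega^{k-l}\bigr).$$

It satisfies

$$G_{kk}=1,\qquad G_{k+1,k}=\theta(b(w)),\qquad G_{1K}=b(w)\,\theta(b(w)), \tag{14}$$

and, for $v\in\mathbb C^K$,

$$v^*Gv=(1-\mu)\Bigl|\sum_lv_l\xi^l\Bigr|^2+\mu\Bigl|\sum_lv_l(\xi/\omega)^l\Bigr|^2. \tag{15}$$

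Let $H$ have the Toeplitz blocks

$$(H_{J_kJ_l})_{jj'}:=\frac1{2\pi}\int_0^{2\pi}G_{kl}(e^{iy})\,e^{-i(j-j')y}\,dy,\qquad0\le j,j'<r.$$

Replacing $w$ by $\bar w$ replaces $(\xi,\mu)$ by $(\omega\bar\xi,1-\mu)$. Thus $G(\bar w)=\overline{G(w)}$, and $H$ is real symmetric.

Identify a vector in $\mathbb C^{Kr}$ with polynomials $v_1,\dots,v_K$ of degree less than $r$. The quadratic form of $H$ is the mean of (15) over the circle, with $v_l=v_l(w)$. If it vanishes, the rational function

$$\sum_{l=1}^Kv_l\bigl(b^{-1}(\xi^K)\bigr)\,\xi^l$$

vanishes on an arc, and hence identically. Substituting $\omega^j\xi$ for $\xi$ and inverting the discrete Fourier transform shows that every $v_l$ is zero. Therefore $H\succ0$.

Set $A=H^{-1}$ and $T=b(N)$. By (14), the diagonal blocks of $H$ are identities, and

$$\widehat B=\theta(T)^{K-1},\qquad M_A=\widehat M=T\,\theta(T)^K=\Psi(N).$$

By (8), $\|\widehat B^{-1}\|\le\sup|\theta|^{1-K}\le8$. Lemma 2.1 gives (13). □

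**Corollary 4.2** (Arbitrary termination index)**.** *For every $K\ge3$ and $r\ge1$, there is a $K$-block instance of order $Kr$ with $\mathcal L^{r}\ne0$ and $\mathcal L^{r+1}=0$.*

*Proof* Take $\rho=0$. Since $\psi(0)=0\ne\psi'(0)$, we have $\psi(N)^{r-1}\ne0$ and $\psi(N)^r=0$. Apply (13). □

# 5 Sharpness of the certificate

We now bound $\|\Psi(N)^s\|$ from below. The Taylor coefficients of $\Psi^s$ need not be positive, so we estimate them through Fourier integrals on a circle $|w|=t$. Put

$$\ell(u):=-\log\Psi(e^{-u}),\qquad u>0.$$

In Lemmas 5.1–5.3, assume $0<\rho<1$ and $s\ge1$. Write $\Psi=b\,\Theta$, where $\Theta:=(\theta\circ b)^K$. All implied constants in this section are absolute.

## 5.1 Uniform local estimates

**Lemma 5.1** (Positive representation)**.** *There is a finite positive measure $\nu_0$ on $[-1,1]$ such that*

$$\frac{\Theta'(w)}{\Theta(w)}=\int\frac{d\nu_0(x)}{1-2xw+w^2}\qquad(w\in\mathbb D). \tag{16}$$

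*The function $\ell$ extends holomorphically to $\operatorname{Re}v>0$, $|\operatorname{Im}v|<\pi$, where*

$$\ell'(v)=\int\frac{d\nu(x)}{\cosh v-x} \tag{17}$$

*for a nonzero finite positive measure $\nu$ with compact support in $(-\infty,1]$.*

*Proof* The function $\chi(y):=-\log|\Theta(e^{iy})|$ is continuous and even. As $y$ increases from $0$ to $\pi$, so does $\arg b(e^{iy})$. The corresponding point $\beta(\xi)$ moves from the vertex $1$ to the midpoint of a side. Since $|\Theta|=|\beta(\xi)|^K$, the function $\chi$ increases on $[0,\pi]$.

For $j\ge1$, the $j$th Taylor coefficient of $\log\Theta$ is

$$-\frac2\pi\int_0^\pi\chi(y)\cos jy\,dy=\frac2{\pi j}\int_0^\pi\sin jy\,d\chi(y).$$

The identity $\sum_{j\ge1}w^{j-1}\sin jy=\sin y/(1-2w\cos y+w^2)$ now gives (16).

The only zero of $\Psi$ is $-a$, so $\ell$ extends as claimed. With $w=e^{-v}$, we have $\ell'(v)=wb'/b+w\Theta'/\Theta$. Formula (17) follows from

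$$\frac{wb'(w)}{b(w)}=\frac{(1-a^2)/(2a)}{\cosh v+(a+a^{-1})/2},\qquad \frac w{1-2xw+w^2}=\frac{1/2}{\cosh v-x}.\qquad□$$

For $u>0$, set

$$t=e^{-u},\qquad\delta=\min\{u,1\},\qquad m=m(u)=s\ell'(u),\qquad\sigma=\sqrt{-s\ell''(u)},\qquad\kappa=\delta\sigma,$$

and let $\varphi(y):=\Psi(te^{iy})^s/\Psi(t)^s$. By (17), $\ell$ is concave, and $m(u)$ decreases continuously to zero as $u\to\infty$.

**Lemma 5.2** (Behavior on a circle)**.** *The function $|\varphi|$ is even and nonincreasing on $[0,\pi]$. For $|y|\le\delta/20$,*

$$\varphi(y)=\exp\bigl(imy-\tfrac12\sigma^2y^2+O(\sigma^2|y|^3/\delta)\bigr). \tag{18}$$

*Moreover,*

$$\kappa^2\le3m,\qquad \kappa^2\le C\bigl(s\ell(u)-um\bigr). \tag{19}$$

*Proof* Evenness holds because $\Psi$ has real coefficients. For $0<y<\pi$, we have $\operatorname{Im}\cosh(u-iy)<0$. Hence (17) gives

$$\frac d{dy}\log|\varphi(y)|=-s\operatorname{Im}\ell'(u-iy)\le0.$$

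Next, we have the elementary inequalities $\delta\cosh u\le\frac32\sinh u$ and $\delta\sinh u\le3(\cosh u-1)$. For complex $v$ with $|v-u|\le\delta/10$, they imply

$$|\sinh v-\sinh u|\le\tfrac12\sinh u,\qquad|\cosh v-\cosh u|\le\tfrac12(\cosh u-1).$$

Since

$$-\ell''(v)=\int\frac{\sinh v}{(\cosh v-x)^2}\,d\nu(x), \tag{20}$$

it follows that $s|\ell''(v)|\le6\sigma^2$ on this disk, and that $-s\ell''(v)\ge\sigma^2/6$ at its real points. Cauchy's estimate gives $s|\ell'''|\le C\sigma^2/\delta$ on the concentric disk of radius $\delta/20$. Taylor's formula for $\log\varphi(y)=s\ell(u)-s\ell(u-iy)$ proves (18).

Comparing (20) with (17) gives $\delta\sigma^2\le3m$, which implies the first part of (19). Finally, $\ell(v)-v\ell'(v)$ is nonnegative for real $v>0$, by concavity and $\ell(0+)=0$. Its derivative is $-v\ell''(v)$. Integrating over $[u-\delta/10,u]$ proves the second part. □

## 5.2 Localized coefficients and the lower bound

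For an integer $q\ge1$, let $\mathcal F_q(y)=q^{-1}\bigl|\sum_{k=0}^{q-1}e^{iky}\bigr|^2$ be the Fejér kernel. Its mean is one. It satisfies $\mathcal F_q(y)\le\min\{q,\pi^2/(qy^2)\}$ for $|y|\le\pi$, and $\mathcal F_q(y)\ge q/2$ for $|y|\le1/q$. Define

$$\Xi_{j,q}:=\frac1{2\pi}\int_{-\pi}^\pi\varphi(y)\,e^{-ijy}\,\mathcal F_q(y)\,dy.$$

**Lemma 5.3** (Localized coefficient bound)**.** *There are absolute constants $u_0\ge1$ and $C_0\ge1$ with the following property. For every $u>0$, there are $j\in\{\lfloor m\rfloor,\lceil m\rceil\}$ and an integer $1\le q\le C_0/\delta$ such that*

$$|\Xi_{j,q}|\ge\frac c{1+\kappa}.$$

*If $u\ge u_0$, one can take $q=1$.*

*Proof* We fix an absolute threshold $\kappa_0$ in the first case and then $u_0$ in the second.

*Case 1: $\kappa\ge\kappa_0$.* Take $j=\lfloor m\rfloor$ and $q=\lceil1/\delta\rceil$, so that $q=1$ when $u\ge1$. Choose an absolute $c_1\le1/20$ such that the remainder in (18) has modulus at most $\sigma^2y^2/4$ for $|y|\le c_1\delta$. On this interval,

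$$\bigl|\varphi(y)e^{-ijy}-e^{-\sigma^2y^2/2}\bigr|\le C\bigl(\sigma^2|y|^3/\delta+|y|\bigr)e^{-\sigma^2y^2/4}.$$

Since $\mathcal F_q\le2/\delta$, this difference contributes $O(\kappa^{-2})$ to $\Xi_{j,q}$. The Gaussian term is positive. If $\kappa\ge1/c_1$, its part over $|y|\le1/\sigma$ already contributes at least $c/\kappa$. By monotonicity of $|\varphi|$, the range $|y|>c_1\delta$ contributes at most $e^{-c_1^2\kappa^2/4}$ in modulus. The claim follows for a sufficiently large absolute $\kappa_0$.

*Case 2: $\kappa<\kappa_0$ and $u\ge u_0$.* Here $\sigma=\kappa$ and $t<1/2$. Put

$$p:=\frac{tb'(t)}{b(t)}=\frac{(1-a^2)t}{(a+t)(1+at)},\qquad \eta:=\frac{t\Theta'(t)}{\Theta(t)}\ge0.$$

Then $m=s(p+\eta)$ and $\sigma^2=st\frac d{dt}(p+\eta)$. Direct calculation and (16) give

$$1-p=\frac{a(1+2at+t^2)}{(a+t)(1+at)}\ge\frac a2,\qquad t\frac{dp}{dt}=\frac{p(1-p)(1-t^2)}{1+2at+t^2},\qquad t\frac{d\eta}{dt}\ge\frac{1-t}{1+t}\,\eta .$$

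In particular, $0<p<1$ and

$$s\bigl(p(1-p)+\eta\bigr)\le3\sigma^2\le3\kappa_0^2. \tag{21}$$

Using $a\le2(1-p)$, we obtain

$$\frac{b(te^{iy})}{b(t)}=1+p(e^{iy}-1)\frac{1+at}{1+ate^{iy}}=1-p+pe^{iy}+O\bigl(tp(1-p)\bigr).$$

Both the left side and $1-p+pe^{iy}$ have modulus at most one. By (16), $\Theta'(w)/\Theta(w)=(\eta/t)(1+O(t))$ for $|w|\le t$, so

$$\log\frac{\Theta(te^{iy})}{\Theta(t)}=\eta(e^{iy}-1)+O(t\eta).$$

Once $u_0$ is so large that $t\kappa_0^2\le1$, these estimates and (21) give, uniformly in $y$,

$$\varphi(y)=(1-p+pe^{iy})^s\,e^{s\eta(e^{iy}-1)}+O(t\kappa_0^2).$$

The main term is the characteristic function of the sum of independent binomial and Poisson variables. This sum has mean $m$ and variance at most $3\kappa_0^2$. Darroch's theorem [16] states that a finite sum of independent Bernoulli variables with mean $m$ has a mode in $\{\lfloor m\rfloor,\lceil m\rceil\}$. Approximating the Poisson variable by binomial variables of the same mean extends this conclusion to our sum.

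Let $j$ be such a mode. By Chebyshev's inequality, its probability is at least $c_2:=2/(18\kappa_0+3)$. Hence $|\Xi_{j,1}|\ge c_2-Ce^{-u_0}\kappa_0^2\ge c_2/2$ for a sufficiently large absolute $u_0$.

*Case 3: $\kappa<\kappa_0$ and $u<u_0$.* Take $j=\lfloor m\rfloor$. By (18), there is $c_3>0$, depending only on $\kappa_0$, such that $|\varphi(y)e^{-ijy}-1|\le1/4$ for $|y|\le c_3\delta$. For $q=\lceil8\pi/(c_3\delta)\rceil$, the measure $\mathcal F_q\,dy/(2\pi)$ has mass at most $1/8$ outside this interval. As $|\varphi|\le1$, we get $|\Xi_{j,q}-1|\le1/2$. □

**Theorem 5.4** (Sharpness at every sweep)**.** *There is an absolute constant $c>0$ such that, for all $K\ge3$, $r\ge1$ and $0\le\rho<1$, the instance of Theorem 4.1 satisfies*

$$\mathcal E_{s+1}\ge\frac{c\,\Gamma_s}{\min\{r,\,1+\log(1/\Gamma_s)\}}\qquad(s\ge0). \tag{22}$$

*The right side is read as zero if $\Gamma_s=0$.*

*Proof* By (13), it suffices to prove this bound for $\|\Psi(N)^s\|^2$. If $s=0$ or $r=1$, that quantity equals $\Gamma_s$. Assume therefore that $s\ge1$ and $d:=r-1\ge1$, and first let $\rho>0$.

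Fix $u>0$ and integers $j\ge0$, $q\ge1$ with $j+q\le r$. Define $x,x'\in\mathbb R^r$, indexed from zero, by $x_k=t^{-k}$ and $x'_{j+k}=t^{j+k}$ for $0\le k<q$, with all other entries zero. Expansion in the Taylor coefficients of $\Psi^s$ gives

$$x'^\top\Psi(N)^sx=q\,\Psi(t)^s\,\Xi_{j,q}.$$

Since $\|x\|\,\|x'\|\le q\,t^{\,j-q+1}$ and $\Psi(t)^st^{-d}\ge\Gamma_s^{1/2}$, we obtain

$$\|\Psi(N)^s\|\ge|\Xi_{j,q}|\;e^{-u(d-j+q-1)}\;\Gamma_s^{1/2}. \tag{23}$$

We choose $u$ as follows, and then take $j$ and $q$ from Lemma 5.3. Put $C_1=(C_0+1)u_0$, so that $q+1\le C_1/u$ whenever $u\le u_0$.

- If $m(u_0)\ge d$, choose $u\ge u_0$ with $m(u)=d$. Then $j=d$ and $q=1$.
- If $d-C_1/u_0\le m(u_0)<d$, choose $u=u_0$. Then $j\le d$ and $q=1$.
- Otherwise, continuity gives $u<u_0$ with $m(u)+C_1/u=d$. Then $j+q\le m+1+q\le d$.

In all three cases,

$$j+q\le r,\qquad0\le u(d-m)\le C_1,\qquad u(d-j+q-1)\le2C_1.$$

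Thus (23) gives $\|\Psi(N)^s\|^2\ge c\,\Gamma_s/(1+\kappa^2)$. By (19), $\kappa^2\le3d$, and also

$$\kappa^2\le C\bigl(s\ell(u)-du+C_1\bigr)\le C\bigl(\tfrac12\log(1/\Gamma_s)+C_1\bigr).$$

This proves the claim for $\rho>0$.

Finally, the right side of (22) increases with $\Gamma_s\in[0,1]$, and $\Gamma_s$ is nondecreasing in $\rho$. The matrix $\Psi(N)$ depends continuously on $\rho$. Letting $\rho\downarrow0$ settles the remaining case. □

# 6 Sweep-count laws

## 6.1 The worst case over all covers

Let $S(\varepsilon)$ be the least $s\ge1$ such that $\mathcal E_s\le\varepsilon$ for every instance in $\mathcal C(K,r,\rho)$. For $L>0$, define

$$\tau(L):=\inf_{u>0}\frac{L/2+(r-1)u}{\ell(u)},\qquad \Phi:=\max\{L,\ r^{1-2/K}L^{2/K}\}. \tag{24}$$

**Theorem 6.1** (Worst-case number of sweeps)**.** *There are absolute constants $L_0$ and $c>0$ such that the following statements hold for all $K\ge3$, $r\ge1$, $0\le\rho<1$ and $L=\log(1/\varepsilon)\ge L_0$.*

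*(i) The sweep count satisfies*

$$\Bigl(1-\frac{2\log L}L\Bigr)\tau(L)\le S(\varepsilon)\le\Bigl(1+\frac2L\Bigr)\tau(L)+2.$$

*(ii) We have $S(\varepsilon)\le2+5\Phi/(1-\rho)$. If $\rho\ge1/2$ or $L\le r$, then also $S(\varepsilon)\ge c\,\Phi/(1-\rho)$.*

*(iii) If $K$ and $\rho$ are fixed, $L\to\infty$ and $L/r\to0$, then*

$$S(\varepsilon)\sim\frac{\alpha}{\theta(0)}\left(\frac{1+a}{1-a}\cdot\frac r\alpha\right)^{1-2/K}\left(\frac{KL}4\right)^{2/K}.$$

*Proof* (i) By (3), $\Gamma_s<e^{-L}$ holds exactly when $s>\tau(L)$. Also, $\tau(L)/L$ is nonincreasing. Theorem 3.1 therefore gives

$$S(\varepsilon)\le\tau(L+\log4)+2\le(1+2/L)\,\tau(L)+2. \tag{25}$$

Take $L_0\ge4$ so large that $L':=L-2\log L\ge L/2$ for all $L\ge L_0$. If $s\le(L'/L)\tau(L)$, then $s\le\tau(L')$, and so $\Gamma_s\ge L^2\varepsilon$. After increasing $L_0$, Theorem 5.4 shows that the instance of Theorem 4.1 satisfies

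$$\mathcal E_{s+1}\ge\frac{cL^2\varepsilon}{1+L}\ge2\varepsilon\qquad\text{for }0\le s\le(L'/L)\,\tau(L). \tag{26}$$

This proves the lower bound.

(ii) For $u\le1$, Lemma 2.3 and the inequalities $1-x\le-\log x\le(1-x)/x$ give

$$\tfrac25(1-\rho)u^\alpha\le\ell(u)\le64e\,(1-\rho)u^\alpha.$$

Choosing $u=\min\{1,L/r\}$ yields $\tau(L+\log4)\le5\Phi/(1-\rho)$. The upper bound follows from (25).

For the lower bound, we estimate the quotient in (24) in three ranges.

- If $u\le1$, its numerator is at least $L/4+ru\ge u^\alpha\Phi/4$.
- If $u\ge1$ and $\rho\ge1/2$, its numerator is at least $\Phi/4$, and $\ell(u)\le\log(1/\rho)\le2(1-\rho)$.
- If $u\ge1$, $\rho<1/2$ and $L\le r$, then $\ell(u)\le u+\log8\le4u$. The quotient is at least $(r-1)/4\ge\Phi/8$.

Hence

$$\tau(L)\ge\frac{c\,\Phi}{1-\rho}\qquad\text{if }\rho\ge\tfrac12\text{ or }L\le r, \tag{27}$$

and part (i) applies.

(iii) By (9), $\ell(u)\sim\lambda u^\alpha$ as $u\to0$, where $\lambda=\alpha^{-1}\theta(0)\bigl((1-a)/(1+a)\bigr)^\alpha$. The function $(L/2+ru)/u^\alpha$ has minimum $(r/\alpha)^\alpha(KL/4)^{2/K}$. This value is $o(r)$, and it is attained at $u=\alpha KL/(4r)$, which tends to zero.

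For any fixed $u_1>0$, the bound $\ell(u)\le u+\log8$ shows that the quotient in (24) is at least a fixed multiple of $r$ on $u\ge u_1$. That range therefore does not affect the infimum for large $r/L$. Thus $\tau(L)\sim\lambda^{-1}(r/\alpha)^\alpha(KL/4)^{2/K}$, and part (i) completes the proof. □

For example, take $K=3$, $\rho=0$ and a fixed tolerance $\varepsilon\le e^{-L_0}$. The asymptotic certificate (1) is zero. Nevertheless, as $r\to\infty$, the instance of Theorem 4.1 needs a number of sweeps of order $r^{1/3}$, and no instance in $\mathcal C(3,r,0)$ needs a larger order.

## 6.2 Nonoverlapping blocks

The blocks in Theorem 4.1 overlap heavily. The exponent $1-2/K$ does not depend on this feature.

**Theorem 6.2** (Sharpness for partitions)**.** *Let $K\ge3$, $r\ge1$ and $L=\log(1/\varepsilon)\ge L_0$. Partition $\{1,\dots,Kr\}$ into $K$ consecutive update blocks of size $r$. There are SPD matrices, with $\rho(M_A)$ arbitrarily close to one, for which*

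$$\mathcal E_s>\varepsilon\qquad\text{whenever}\qquad s\le\frac{c\,\Phi}{1-\rho(M_A)},$$

*where $c>0$ is absolute.*

Here $|J_1|=(K-1)r$, so this lower bound is within a factor $O(K)$ of the upper bound in Theorem 6.1(ii).

*Proof* Put $F(w)=\bigl((1-w)/(1+w)\bigr)^\alpha$. By (9), $(1-\Psi)/(1-\rho)\to F$ locally uniformly in $\mathbb D$ as $\rho\to1$. Hence $\Psi(N)^{\lfloor x/(1-\rho)\rfloor}\to e^{-xF(N)}$ for each $x>0$. Combining (13), (26) and (27) gives

$$\|e^{-x_0F(N)}\|^2\ge2\varepsilon,\qquad x_0:=c\,\Phi. \tag{28}$$

We reproduce this limit with disjoint blocks.

The real matrix $Y:=F(N)^{-1}$ has the single eigenvalue $1$. It is the limit of $(1/F)(tN)$ as $t\uparrow1$, so $W(Y)$ lies in the sector $|\arg z|\le\pi/2-\pi/K$. Let $Y_+$ and $Y_-$ be the symmetric and skew-symmetric parts of $Y$. The sector condition shows that

$$Y_++i\tan(\pi/K)\,Y_-=R^*R$$

for some complex $r\times r$ matrix $R$.

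Let $\mathbf 1\in\mathbb R^K$ be the vector of ones, and let $f=K^{-1/2}(1,\omega,\dots,\omega^{K-1})^\top$. Define the real matrices

$$A_0:=\mathbf 1\mathbf 1^\top\otimes\mathrm{Id}_r,\qquad V:=f\otimes R+\bar f\otimes\bar R.$$

Let $B_0$ be the block lower triangular part of $A_0$, including the diagonal. The vectors $\mathbf 1$, $f$ and $\bar f$ are mutually orthogonal. The vector of partial sums of $f$ equals $\gamma f$ plus a multiple of $\mathbf 1$, where $\gamma=\omega/(\omega-1)=\frac12-\frac i2\cot(\pi/K)$. Therefore

$$A_0V=0,\qquad V^\top B_0V=\gamma R^*R+\overline{\gamma R^*R}=Y.$$

In particular, $V$ has full column rank. Its polar decomposition gives $(VV^\top)^{1/2}=VO^\top=OV^\top$, with $O^\top O=\mathrm{Id}_r$.

For $h>0$, define the SPD matrix

$$A_h:=\bigl(h^{-1}VV^\top+(A_0+\sqrt h\,\mathrm{Id})^{-1}\bigr)^{-1}.$$

Considering the kernel and range of $A_0$ separately shows that $A_h\to A_0$ and $hA_h^{-1}\to VV^\top$ as $h\to0$. For disjoint blocks, $Q$ is the block Gauss–Seidel matrix $\mathrm{Id}-B_h^{-1}A_h$, where $B_h$ is the block lower triangular part of $A_h$. Consequently,

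$$h(\mathrm{Id}-\widehat Q)^{-1}=(hA_h^{-1})^{1/2}B_h(hA_h^{-1})^{1/2}\longrightarrow OYO^\top. \tag{29}$$

It follows that $r$ eigenvalues $z$ of $\widehat Q$ satisfy $1-z\sim h$, while the others satisfy $|1-z|/h\to\infty$. All of them lie in $\overline\Omega$. On this set $|1-z|\le C_K(1-|z|)$, with $C_K$ depending only on $K$, because the sides of $\Pi$ meet the unit circle nontangentially. Hence $1-\rho(M_{A_h})\sim h$.

By (29), the invariant subspace belonging to the first $r$ eigenvalues has an orthonormal basis converging to $O$. In this basis, $\widehat Q$ acts as $\mathrm{Id}-h(F(N)+o(1))$. With (28), this gives

$$\liminf_{h\to0}\mathcal E_{\lfloor x_0/h\rfloor}\ge\|e^{-x_0F(N)}\|^2\ge2\varepsilon.$$

Since $\mathcal E_s$ is nonincreasing in $s$, the assertion holds for all sufficiently small $h$, after halving $c$. □

# 7 Conclusion

For $K\ge3$ blocks, the spectral radius and order of the return matrix bound the IBMI error at every sweep. The bound recovers the asymptotic certificate of [2] and requires no further matrix computation. An explicit family of SPD instances shows that, for small tolerances, the resulting sweep count is optimal among guarantees based on these data, up to a factor $1+O(L^{-1}\log L)$ and two sweeps.

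Two finer questions are not settled here. The upper and lower bounds on the error itself differ by a factor of order $\min\{r,1+\log(1/\Gamma_s)\}$. For disjoint blocks, sharpness is proved only as $\rho\to1$ and up to a factor $O(K)$ in the sweep count.
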